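\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Quantum speedups for sampling and volume estimation\\ on tall polytopes via Gaussian localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give quantum algorithms for sampling uniformly from a polytope with $n$ inequality constraints in $d$ dimensions, and for estimating its volume. A sample costs $\tO(\sqrt n\,d^{5/4})$ row queries, and a $(1\pm\eps)$-approximation of the volume costs $\tO(\sqrt n\,d^{5/4}/\eps)$. Neither a warm start nor a rounding of the polytope is assumed. The dependence on $n$ is optimal, and the cost of a sample is within a factor $d^{1/4}$ of the cost of solving one linear program by cutting planes and Grover search.

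The algorithms quantize a random walk that localizes the current point to a small cell inside the polytope and then resamples from that cell. A step needs no gradient, no Lewis weights and no Metropolis filter. It only has to find constraints that account, up to constant factors, for the directions in which the polytope is locally thin. Our main geometric result shows that a typical point has few such directions, however the constraints are clustered.
\end{abstract}

\tableofcontents

\section{Introduction}

We study two basic tasks on a polytope
\[
P=\{x\in\R^d : Ax\ge b\},\qquad A\in\R^{n\times d},\ b\in\R^n,
\]
namely drawing a uniformly random point of $P$ and approximating $\vol(P)$. Both have been solvable in randomized polynomial time since the work of Dyer, Frieze and Kannan~\cite{DFK}. We focus on \emph{tall} polytopes, with $n\gg d$, and count \emph{row queries}. A row query returns one constraint $(a_i,b_i)$ and may be made in superposition.

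Apers and Gribling~\cite{AG} investigated linear programming in this model. Their quantum interior point method makes $\tO(\sqrt n\,d^5)$ row queries, and they observed that cutting planes with Grover search make $\tO(\sqrt n\,d)$. Their method obtains the Hessian of a barrier cheaply, by spectral approximation. Its expensive parts are the gradient and the high-precision Lewis weights. They asked whether coarse approximations could suffice, and what else their techniques could be used for.

We show that coarse spectral information suffices for sampling and volume estimation. These tasks look much less friendly to a sublinear algorithm than optimization does. An optimal vertex is determined by $d$ constraints, whereas the uniform distribution and the volume can depend substantially on all $n$ of them.

We first recall the standard approach, then describe our algorithms, and then state the main result and put it in context.

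\subsection{Annealing and random walks}

Algorithms for both tasks move through a sequence of distributions, from a concentrated one to the uniform one. About $\sqrt d$ distributions are needed to keep consecutive ones close. A quantum algorithm holds a coherent encoding $\ket\pi=\int\sqrt{\pi(x)}\ket x\,dx$ of the current distribution and advances by reflecting about such states~\cite{WA}. A reflection costs about $g^{-1/2}$ steps of a Markov chain with spectral gap $g$~\cite{Szegedy,MNRS}.

For the ball walk in a body in isotropic position, $g$ is about $d^{-2}$. Each step makes a membership test, which costs $\sqrt n$ row queries by Grover search. Even if the rounding is free, this approach therefore spends about $\sqrt n\,d^{3/2}$ row queries. To do better we need a walk that takes long steps and finds the few constraints relevant to a step together.

\subsection{Quantum algorithms}

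\subsubsection{Gaussian localization}

Given a point $z\in P$, we observe $z$ with Gaussian noise. If some constraints are close to the observation, measured in standard deviations, we increase the precision in their directions and observe again. After logarithmically many rounds, the posterior distribution of $z$ lies well inside $P$. It is then determined by the constraints we have already seen, so we can resample from it without further queries. This is a Gibbs sampler, so it has exactly the right stationary distribution.

The precision is increased greedily: a constraint is \emph{picked} only if the earlier picks have not already halved its standard deviation. A step with $N$ picks costs $\tO(\sqrt{nN})$ row queries.

\subsubsection{Thin directions}

Each pick doubles a determinant, which gives $N=\tO(d)$. That bound only recovers the exponent $3/2$. The improvement comes from the following fact.

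\medskip\noindent\textbf{Theorem~\ref{thm:thin}} (informal). \emph{Suppose $P$ contains a unit ball and $z$ is uniform in $P$. With high probability, the symmetric body $(P-z)\cap(z-P)$ is thinner than $\eta$ in only $\tO(\eta d+1)$ directions.}\medskip

Here thinness is measured by ellipsoids, in a way made precise in Section~\ref{sec:thin}. For a cube the statement just counts the facets within distance $\eta$. In general a single nearby facet may have many near-duplicates, which create further thin directions. The proof handles these by a recursive decomposition of random slices of $P$.

\subsubsection{Annealing}

We anneal through densities proportional to $e^{-\alpha V}$ on $P$, where $V$ is an explicit convex function built from an approximate John ellipsoid. At parameter $\alpha$, our walk makes $N=\tO(d^{3/4})$ picks and has spectral gap $\tOm(\alpha/N)$. Halving $\alpha$ takes $\tO(\sqrt{\alpha d})$ reflections. Up to logarithmic factors, each halving therefore costs
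\[
\sqrt{\alpha d}\cdot\sqrt{N/\alpha}\cdot\sqrt{nN}=\sqrt n\,d^{5/4}.
\]
For the volume, we accumulate the logarithms of all ratios of normalizing constants in the phase of one qubit.

\subsection{Main result and discussion}

Throughout, $\tO$ and $\tOm$ hide polylogarithmic factors in $n$, $d$, $R/r$ and $1/\eps$.

\begin{theorem}[Quantum sampling and volume estimation]\label{thm:main}
Let $P=\{x\in\R^d:Ax\ge b\}$ have $n$ constraints. Assume that $P$ lies in the ball of radius $R$ around the origin and contains some ball of radius $r$, with $R$ and $r$ known. Let $0<\eps\le1/10$.
\begin{enumerate}
\item With $\tO(\sqrt n\,d^{5/4})$ row queries, a quantum algorithm prepares a state within trace distance $\eps$ of the uniform superposition over $P$. Measuring it gives a point within total variation distance $\eps$ of uniform.
\item With $\tO(\sqrt n\,d^{5/4}/\eps)$ row queries, a quantum algorithm returns a number that lies in $(1\pm\eps)\vol(P)$ with probability at least $2/3$.
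\end{enumerate}
If it is promised that $P=-P$, the exponent $5/4$ can be replaced by $7/6$ in both bounds.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Task & Method & Row queries\\\hline
Linear programming & interior point method~\cite{AG} & $\sqrt n\,d^5$\\
Linear programming & cutting planes and Grover search~\cite{AG} & $\sqrt n\,d$\\
Sampling & Theorem~\ref{thm:main} & $\sqrt n\,d^{5/4}$\\
Volume & Theorem~\ref{thm:main} & $\sqrt n\,d^{5/4}/\eps$\\
Sampling, volume & lower bound, Theorem~\ref{thm:lb} & $\sqrt{nd}$
\end{tabular}
\caption{Quantum row query complexities, up to polylogarithmic factors.}
\end{table}

\paragraph{Lower bound.}
Both tasks need $\Omega(\sqrt{nd})$ quantum and $\Omega(n)$ classical row queries (Section~\ref{sec:lb}). So the factor $\sqrt n$ is optimal, and at constant precision we beat every classical algorithm once $n\gg d^{5/2}$. We do not determine the optimal exponent of $d$.

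\paragraph{Benchmark.}
Any membership-query algorithm gives a row-query algorithm at an extra factor $\tO(\sqrt n)$. For a rounded body, the quantum volume algorithm of Chakrabarti et al.~\cite{CCH} makes $\tO(d^{5/2}/\eps)$ membership queries, and that of Cornelissen and Hamoudi~\cite{CH} makes $\tO(d^{9/4}/\eps)$. Cornelissen, Apers and Gribling~\cite{CAG} and Zhang~\cite{Zhang} recently improved these bounds. To our knowledge, no algorithm in this line of work gets below the $d^{3/2}$ membership queries discussed above. Our bounds do so in the row model, with the cost of rounding included.

\paragraph{Open questions.}
\begin{enumerate}
\item \textbf{Dependence on the dimension:} Is sampling possible with $\tO(\sqrt{nd})$ row queries? Is volume estimation strictly harder than sampling?
\item \textbf{Gate complexity:} Theorem~\ref{thm:main} bounds row queries only. The other operations involve explicitly known convex programs and log-concave densities, and we have not analyzed their gate cost.
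\end{enumerate}

\subsection{Related work}

\paragraph{Quantum algorithms for tall problems.}
Besides~\cite{AG}, Objois and Vladu~\cite{OV} solve tall linear programs by quantizing Clarkson's algorithm. Our greedy picking rule is a deterministic relative of online row sampling~\cite{CMP}. It plays the role that quantum spectral approximation plays in~\cite{AG}.

\paragraph{Sampling from polytopes.}
The Dikin walk~\cite{KN} proposes steps in the geometry of a barrier. For recent progress on barrier-based samplers, see~\cite{Kook,Lu,GSTY}. These methods read all $n$ constraints in each step. Alternating Gaussian observation with resampling is the idea of the proximal sampler~\cite{LST,KVZ}, and choosing the noise adaptively fits the localization schemes of Chen and Eldan~\cite{CE}. Our schedule follows Gaussian cooling~\cite{CV} and its barrier version~\cite{KV}. Our isoperimetric inequality combines the cross-ratio distance of Lov\'asz~\cite{Lovasz} with convexity of the potential, in the spirit of the mixed isoperimetry of Jiang and Chen~\cite{JC}.

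\paragraph{Estimating products.}
Quantum estimators for products along an annealing schedule appear in~\cite{CH,Zhang}. The one we use is a direct application of the conversion of probabilities into phases~\cite{GAW}.

\section{Preliminaries}

\paragraph{Notation.}
We write $B$ for the Euclidean unit ball, $|x|$ for the Euclidean norm, and $\|x\|_Q=\sqrt{x^TQx}$. The $k$-th largest eigenvalue of $W$ is $\mu_k(W)$. The slacks are $s_i(x)=a_i^Tx-b_i$, and zero rows are ignored. For $x$ in the interior of $P$ we define the norm
\[
\rho_x(h)=\max_i\frac{|a_i^Th|}{s_i(x)} .
\]
Its unit ball is $\{h:x\pm h\in P\}$, the Macbeath region at $x$ translated to the origin. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\paragraph{Quantum computational model.}
The entries of $A$ and $b$ come from a finite set, and only row queries are counted. We use registers that hold real vectors. This is only a notational convenience: there are finitely many inputs, so the states that an algorithm reaches span a finite-dimensional space. We use four standard subroutines, each with error $\delta$.
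\begin{enumerate}
\item[(Q1)] The first marked item in a list of length $k$ can be found, or its absence reported, with $O(\sqrt k\log(1/\delta))$ queries~\cite{DH}.
\item[(Q2)] Let $\Gamma$ be a block of a unitary $U$. Suppose $\Gamma^\dagger\Gamma$ has a simple eigenvalue that is at least $1-g/2$, and the rest of its spectrum is at most $1-g$. A controlled reflection about the top eigenvector takes $O(g^{-1/2}\log(1/\delta))$ uses of $U$ and $U^\dagger$~\cite{Szegedy,MNRS,GSLW}.
\item[(Q3)] If $|\langle\psi|\psi'\rangle|\ge1/2$, then $O(\log(1/\delta))$ controlled reflections about the two states turn $\ket\psi$ into $\ket{\psi'}$, up to a global phase~\cite{WA,GSLW}.
\item[(Q4)] Let $\chi:\R^d\to[0,1]$ be known and let $\bar\chi=\langle\psi|\chi|\psi\rangle$. Controlled on a qubit, we can multiply $\ket\psi$ by $e^{it\bar\chi}$, or by $e^{it\ln\bar\chi}$ if $\bar\chi\ge1/50$. This takes $(1+|t|)\operatorname{polylog}((1+|t|)/\delta)$ controlled reflections about $\ket\psi$.
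\end{enumerate}
For (Q4), note that two reflections give a block-encoding of $\bar\chi\,|\psi\rangle\langle\psi|$. One then applies singular value transformation, with the polynomial approximation of the logarithm from~\cite{GL}, followed by Hamiltonian simulation~\cite{GSLW}.

\paragraph{Log-concave measures.}
If $\nu$ is log-concave and $X$ is convex, then $t\mapsto\nu(y+tX)$ is log-concave on $(0,\infty)$~\cite{Borell}. We use this in the following form.

\begin{lemma}[Dilation]\label{lem:dil}
Let $\nu$ be a log-concave probability measure and let $X\ni0$ be convex. Suppose that $\nu(y+tX)=1$ for some $t\ge3$, and that $\nu(y+X)\ge(1-\kappa)\nu(y+3X)>0$ with $\kappa\le1/2$. Then $\nu(y+X)\ge1-t\kappa$.
\end{lemma}
\begin{proof}
The concave function $s\mapsto\ln\nu(y+sX)$ increases by at most $2\kappa$ on $[1,3]$. Hence it increases by at most $t\kappa$ on $[1,t]$.
\end{proof}

\paragraph{Rounding.}
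The next lemma is proved in Appendix~\ref{app:round}.

\begin{lemma}[Rounding]\label{lem:round}
With $\tO(\sqrt n\,d)$ row queries and failure probability at most $\eps/10$, we can find an affine change of coordinates, unit vectors $u_1,\dots,u_m$ with $m\le2d^2$, and weights $w_j>0$, such that in the new coordinates
\[
\sum_jw_ju_j=0,\qquad\sum_jw_ju_ju_j^T=I,\qquad B\subseteq P\subseteq\{x:u_j^Tx\le2\ \text{ for all }j\}.
\]
If $P=-P$, the change of coordinates is linear.
\end{lemma}

From now on we work in these coordinates and scale the rows so that $|a_i|=1$. Then $s_i(0)\ge1$ and $\sum_jw_j=d$. Every $x\in P$ satisfies
\begin{equation}\label{eq:john}
\sum_jw_j|u_j^Tx|\le4d,\qquad|x|\le2d .
\end{equation}
The first bound holds because the numbers $w_ju_j^Tx$ sum to zero and their positive parts sum to at most $2d$. The second follows from $0\le\sum_jw_j(2-u_j^Tx)(|x|+u_j^Tx)=2d|x|-|x|^2$.

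\paragraph{Parameters.}
Fix $\delta\in(0,1/10]$, to be chosen in Section~\ref{sec:quantum}, and set
\[
L=\ln(nd/\delta),\qquad T=\lceil\log_2(4d^2/\delta)\rceil,\qquad\beta=(\delta/nd)^{12},\qquad\tau=C_0\sqrt L .
\]
The constant $C_0$ is chosen large enough that $2(m+n)(T+2)e^{-\tau^2/18}\le\beta$.

\paragraph{The annealing path.}
Let $\varphi(s)=s^2/2$ for $|s|\le1$, and $\varphi(s)=|s|\ln|s|+1/2$ for $|s|\ge1$. Put $\gamma_j(x)=\max\{1,|u_j^Tx|\}$ and
\[
V(x)=\sum_jw_j\varphi(u_j^Tx),\qquad H(x)=\nabla^2V(x)=\sum_j\frac{w_j}{\gamma_j(x)}u_ju_j^T .
\]
Thus $0\le V(x)\le|x|^2/2$, and $I\preceq2dH(x)$ on $P$. For $\alpha\ge0$ define
\[
Z(\alpha)=\int_Pe^{-\alpha V},\qquad\pi_\alpha=\frac{\mathbf 1_P\,e^{-\alpha V}}{Z(\alpha)},\qquad\vartheta=5d\ln^2(2ed).
\]

\begin{lemma}[Properties of the path]\label{lem:path}
\begin{enumerate}
\item We have $V\le\vartheta$ on $P$, and $(\ln Z)''(\alpha)=\Var_{\pi_\alpha}(V)\le\vartheta/\alpha$ for $\alpha>0$.
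\item With probability at least $1-\delta$, a point $z\sim\pi_\alpha$ is \emph{deep}, meaning that $s_i(z)\ge\delta/d$ for all $i$.
\item The state $\ket{\pi_{\tau^2}}$ has overlap at least $1-\delta$ with the coherent encoding of $\N(0,\tau^{-2}I)$, and $Z(\tau^2)=(1\pm\delta)(2\pi/\tau^2)^{d/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By \eqref{eq:john}, $V\le d/2+4d\ln(2d)\le\vartheta$. The Brascamp--Lieb inequality~\cite{BL} gives $\Var_{\pi_\alpha}(V)\le\alpha^{-1}\E\|\nabla V\|^2_{H^{-1}}$. By Cauchy--Schwarz and \eqref{eq:john},
\[
\|\nabla V(x)\|^2_{H(x)^{-1}}\le\sum_jw_j\gamma_j(x)\,\varphi'(u_j^Tx)^2\le\ln^2(2ed)\sum_jw_j\gamma_j(x)\le\vartheta .
\]

(2) Since $V((1-\theta)x)\le V(x)$, we have $\pi_\alpha((1-\theta)P)\ge(1-\theta)^d$. On $(1-\theta)P$ all slacks are at least $\theta$. Take $\theta=\delta/d$.

(3) Let $X$ be the set where all $|a_i^Tx|$ and all $|u_j^Tx|$ are at most $1/3$. Then $3X\subseteq P\subseteq6dX$, and $V(x)=|x|^2/2$ on $3X$. The Gaussian gives $X$ mass at least $1-\beta$. Lemma~\ref{lem:dil} then gives $\pi_{\tau^2}(X)\ge1-6d\beta$. The two densities are proportional on $X$, and both claims follow.
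\end{proof}

\section{Thin directions at a typical point}\label{sec:thin}

In this section we bound the number of directions in which the Macbeath region of a random point is thin. The section involves no quantum computation.

\begin{theorem}[Few thin directions]\label{thm:thin}
Let $0\le\alpha\le\tau^2$ and let $K$ be an integer with $CL^2\le K\le d/4$. Let $z\sim\pi_\alpha$, and let $W\succeq0$ be a random matrix that may depend on $z$ arbitrarily. Suppose that, for a fixed $M$, always $h^TWh\le M\rho_z(h)^2$ for all $h$. Then with probability at least $1-4\delta$,
\[
\mu_{4K}(W)\le\frac{CML^3d^2}{K^3}.
\]
\end{theorem}

For example, if $W$ is built from $\tO(K)$ vectors $a_i/s_i(z)$, then $M=\tO(K)$, and the bound reads $\mu_{4K}(W)=\tO(d^2/K^2)$. We prove the theorem by restricting to a random $K$-dimensional slice through $z$ and comparing volumes in the slice.

\subsection{Macbeath regions in a polytope are large}

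For a random point in a Euclidean ball of dimension $K$, the Macbeath region is smaller than the ball by a factor of order $\sqrt K$ per dimension. The next lemma shows that for a polytope the loss is only logarithmic.

\begin{lemma}[Peeling]\label{lem:peel}
Let $K\ge CL^2$. Let $q$ be a log-concave probability density on $\R^K$, supported in a polytope $X_0$ that is defined by $n$ inequalities. If $\xi\sim q$, then with probability at least $1-\delta$,
\[
\vol\{h:\xi\pm h\in X_0\}^{1/K}\ge\frac cL\,\|q\|_\infty^{-1/K}.
\]
\end{lemma}
\begin{proof}
\emph{Choosing a center.} Let $p$ be any log-concave probability density supported in a convex set $X\subseteq\R^K$. Integrating the inequality $p(\frac{x+x'}2)\ge\sqrt{p(x)p(x')}$ over $x$ and taking the supremum over $x'$ gives $\int\sqrt p\le2^K\|p\|_\infty^{-1/2}$. Consider the convex set $X'=\{p\ge e^{-3K}\|p\|_\infty\}$. Its complement has mass at most $e^{-3K/2}2^K\le1/2$, so $\vol(X')\ge1/(2\|p\|_\infty)$.

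The average over $o\in X'$ of $\vol(X'\cap(2o-X'))$ equals $2^{-K}\vol(X')$. So there is a center $o\in X'$ for which the symmetric set $D=(X-o)\cap(o-X)$ satisfies
\begin{equation}\label{eq:D}
\vol(D)\ge2^{-K-1}/\|p\|_\infty .
\end{equation}
Let $\theta=1/(40K)$ and $X^-=(1-\theta)X+\theta o$. By log-concavity and since $o\in X'$,
\begin{equation}\label{eq:shrink}
p(X^-)\ge(1-\theta)^K\int p(x)^{1-\theta}p(o)^\theta\,dx\ge(1-\theta)^Ke^{-3K\theta}\ge0.9 .
\end{equation}
By convexity, $X^-+\theta D\subseteq X$.

\emph{The decomposition.} We build a tree of depth $k=\lfloor K/\ln(2n+1)\rfloor$ with root $X_0$. Each node is a polytope defined by at most $2n$ inequalities, whose normals are those of $X_0$ up to sign. At a node $X$, apply the above to $q$ conditioned on $X$. One child is $X^-$. The rest of $X$ is split according to the first inequality of $X^-$ that is violated. Up to null sets this partitions $X$ into at most $2n+1$ children, all of the required form. Children of mass zero are discarded.

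Let $X_0\supseteq X_1\supseteq\dots\supseteq X_k$ be the nodes containing $\xi$, and let $D_0,\dots,D_{k-1}$ be their symmetric sets. Call step $l$ a success if $X_{l+1}=X_l^-$. By \eqref{eq:shrink}, each step succeeds with probability at least $0.9$ given the earlier steps. So at least $k/2$ steps succeed, except with probability $e^{-0.32k}\le\delta/2$.

The tree has at most $e^K$ leaves. Hence $q(X_k)\ge\delta e^{-K}/2$, except with probability $\delta/2$. In that case \eqref{eq:D} gives $\vol(D_l)^{1/K}\ge c\|q\|_\infty^{-1/K}$ for every $l$.

\emph{Conclusion.} Chaining the inclusions along the path gives
\[
\xi+\theta\sum_{l\text{ a success}}D_l\subseteq X_0 .
\]
The Minkowski sum is symmetric, so $\{h:\xi\pm h\in X_0\}$ contains $\theta$ times this sum. By the Brunn--Minkowski inequality, its volume to the power $1/K$ is at least $\theta(k/2)\,c\|q\|_\infty^{-1/K}$. Finally, $\theta k\ge c/L$.
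\end{proof}

\subsection{Random slices}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let $G\in\R^{d\times K}$ have independent standard Gaussian entries, independent of $(z,W)$. Write $B_K$ for the unit ball of $\R^K$. Call $G$ \emph{good} if it is injective and the set
\[
\Xi=\{\xi\in\tau^{-1}B_K:\ G\xi\in P,\ |G\xi|^2\le10d/\tau^2\}
\]
has at least half the volume of $\tau^{-1}B_K$. A fixed $\xi\in\tau^{-1}B_K$ lies outside $\Xi$ with probability at most $ne^{-\tau^2/2}+0.1\le0.11$. By Markov's inequality, $G$ is good with probability at least $3/4$.

Fix a good $G$. We first show that the slice through $z$ is wide, by an argument of Rogers--Shephard type~\cite{RS}. Let $f=\mathbf 1_Pe^{-\alpha V}$, which is log-concave and at most $1$. For $x$ orthogonal to the columns of $G$, put
\[
F(x)=\int f(x+G\xi)\,d\xi,\qquad f^*(x)=\sup_\xi f(x+G\xi).
\]
Write $z=x+G\xi$. Then $x$ has density $F/\int F$. Given $x$, the vector $\xi$ has the log-concave density $q_x=f(x+G\,\cdot)/F(x)$. Therefore $\E\|q_x\|_\infty\le\int f^*/\int F$.

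Let $\theta=K/d$. For $\xi\in\Xi$ we have $\theta\alpha V(G\xi)\le5K$. So for any $\xi_0$, log-concavity gives
\[
F((1-\theta)x)\ge\theta^K\int_\Xi f\big((1-\theta)(x+G\xi_0)+\theta G\xi\big)\,d\xi\ge\theta^Ke^{-5K}\vol(\Xi)\,f(x+G\xi_0).
\]
Take the supremum over $\xi_0$, integrate over $x$, and use $(1-\theta)^{d-K}\ge e^{-K}$. This yields $\int F\ge\theta^Ke^{-6K}\vol(\Xi)\int f^*$. By Markov's inequality and $\delta\ge e^{-K}$, with probability at least $1-\delta$,
\[
\|q_x\|_\infty^{-1/K}\ge\frac{cK}{d\tau}\vol(B_K)^{1/K}.
\]
Now apply Lemma~\ref{lem:peel} to $q_x$. For every good $G$, with probability at least $1-2\delta$ over $z$,
\begin{equation}\label{eq:wide}
\vol\{\xi:\rho_z(G\xi)\le1\}^{1/K}\ge\frac{cK}{d\tau L}\vol(B_K)^{1/K}.
\end{equation}

Next, fix $(z,W)$ and let the columns of $U$ be orthonormal eigenvectors for the top $4K$ eigenvalues of $W$. Then $U^TG$ is a $4K\times K$ Gaussian matrix. Its smallest singular value is at least $\sqrt K/2$ with probability at least $1-e^{-K/8}\ge3/4$~\cite[Theorem II.13]{DS}. In that case $\rho_z(G\xi)\le1$ implies
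\[
M\ge\xi^TG^TWG\xi\ge\mu_{4K}(W)\,K|\xi|^2/4 .
\]
If \eqref{eq:wide} also holds, comparing radii gives $\mu_{4K}(W)\le CMd^2\tau^2L^2/K^3$, which is the claimed bound.

Suppose the claimed bound fails for $(z,W)$. Then with probability at least $1/2$ over $G$, the matrix $G$ is good and \eqref{eq:wide} fails. The latter event has probability at most $2\delta$ overall. So the claimed bound fails with probability at most $4\delta$.
\end{proof}

\section{Gaussian localization}\label{sec:loc}

In this section we describe the first half of a step of our walk, which maps a point $z$ to a transcript $\omega$. Set
\[
\lambda=d^{1/4},\qquad K=\lceil C_1L^3d/\lambda\rceil,\qquad N=\lceil C_2LK\rceil=\tO(d^{3/4}).
\]
Here $C_2$ is a large constant, and $C_1$ is large in terms of $C_0$ and $C_2$.

\begin{algorithm}[ht]
\caption{Gaussian localization of a point $z$}\label{alg:loc}
draw $y_*\sim\N(z,(\lambda/\tau)^2I)$ and let $J=\{j:|u_j^Ty_*|\le2\lambda\}$\;
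let $Q_0=(\tau/\lambda)^2I+\lambda^2\sum_{j\in J}w_ju_ju_j^T$\;
\For{$t=0,\dots,T-1$}{
draw $y_t\sim\N(z,Q_t^{-1})$ and let $Q=Q_t$\;
\For{$i=1,\dots,n$}{
let $\sigma_{i,t}=\|a_i\|_{Q_t^{-1}}$ and $v=2a_i/\sigma_{i,t}$\;
\If{$s_i(y_t)<5\tau\sigma_{i,t}$ and $\|v\|_{Q^{-1}}>1$}{
\emph{pick} row $i$ and set $Q\leftarrow Q+vv^T$\;
if this is the $N$-th pick of the run, abort and return $\bot$\;}}
let $Q_{t+1}=Q$\;}
draw $y_T\sim\N(z,Q_T^{-1})$\;
\Return{$\omega$, consisting of $y_*,y_0,\dots,y_T$ and the rows picked in each round}
\end{algorithm}

The algorithm sees $z$ only through the observations, and a transcript $\omega\ne\bot$ determines all the matrices $Q_t$. Hence, if $z\sim\pi_\alpha$, the conditional law of $z$ given $\omega$ is the \emph{cell} $\nu_\omega$ conditioned on $P$, where $\nu_\omega$ is the log-concave probability density
\[
\nu_\omega(x)\propto\mathbf 1_{2dB}(x)\exp\Big(-\alpha V(x)-\frac{\tau^2}{2\lambda^2}|x-y_*|^2-\frac12\sum_{t=0}^T\|x-y_t\|^2_{Q_t}\Big).
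\]
Given $\omega$, the cell is known without any queries.

\begin{theorem}[Gaussian localization]\label{thm:loc}
Let $0\le\alpha\le\tau^2$ and $z\sim\pi_\alpha$. With probability at least $1-7\delta$, Algorithm~\ref{alg:loc} does not abort and $\nu_\omega(P)\ge1-\delta$.
\end{theorem}

Call a run \emph{calm} if the observations it makes satisfy
\[
|u_j^T(y_*-z)|\le\lambda\quad\text{and}\quad|a_i^T(y_t-z)|\le\tau\sigma_{i,t}\qquad\text{for all }i,j,t,
\]
where also $\sigma_{i,T}=\|a_i\|_{Q_T^{-1}}$. Each observation uses fresh noise. So for every fixed $z$, the run is calm with probability at least $1-\beta$.

\begin{lemma}[Calm runs]\label{lem:calm}
Let $z$ be an interior point of $P$. The following hold for as long as the run is calm.
\begin{enumerate}
\item Every $j\in J$ has $\gamma_j(z)\le3\lambda$, and $\sum_{j\notin J}w_j\le4d/\lambda$.
\item Every picked vector satisfies $|v^Th|\le12\tau\rho_z(h)$ for all $h$. If $z$ is deep, then $|v|\le12\tau d/\delta$.
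\item If $z$ is deep and the run does not abort, then $s_i(y_T)\ge3\tau\sigma_{i,T}$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $|u_j^Tz|\le3\lambda$ for $j\in J$, and $|u_j^Tz|>\lambda$ for $j\notin J$. Now use \eqref{eq:john}.

(2) A row picked in round $t$ has $s_i(z)<6\tau\sigma_{i,t}$.

(3) The numbers $\sigma_{i,t}$ are nonincreasing in $t$. If $s_i(y_t)\ge5\tau\sigma_{i,t}$ in some round $t<T$, then $s_i(z)\ge4\tau\sigma_{i,t}\ge4\tau\sigma_{i,T}$. Otherwise, in every round we have $\|v\|_{Q^{-1}}\le1$ after row $i$ is processed, whether or not it is picked. Thus $\sigma_{i,t+1}\le\sigma_{i,t}/2$ in every round, and
\[
4\tau\sigma_{i,T}\le4\lambda2^{-T}\le\delta/d\le s_i(z).
\]
In both cases, calmness of $y_T$ gives the claim.
\end{proof}

\subsection{The number of picks}

\begin{lemma}\label{lem:abort}
For $z\sim\pi_\alpha$, the probability that $z$ is deep, the run is calm, and the run aborts is at most $4\delta$.
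\end{lemma}
\begin{proof}
Let $W$ be the sum of $vv^T$ over all picks if the run is calm, and $W=0$ otherwise. By Lemma~\ref{lem:calm}, $W$ satisfies the hypothesis of Theorem~\ref{thm:thin} with $M=144\tau^2N$.

Suppose the event in the statement occurs. Each pick multiplies $\det Q$ by $1+\|v\|^2_{Q^{-1}}>2$. So $W'=Q_0^{-1/2}WQ_0^{-1/2}$ has rank at most $N$ and $\det(I+W')\ge2^N$. There are at most $nT$ picks, so $\|W'\|\le144nTd^2\lambda^2/\delta^2\le e^{CL}-1$. If $k$ eigenvalues of $W'$ exceed $1/2$, then
\[
2^N\le(3/2)^Ne^{CLk}.
\]
For $C_2$ large this forces $k\ge12K$. Hence $h^TWh\ge\frac12h^TQ_0h$ on a subspace of dimension $12K$.

The matrix $\sum_{j\notin J}w_ju_ju_j^T$ has trace at most $4d/\lambda$, so at most $8d/\lambda\le8K$ of its eigenvalues exceed $1/2$. Hence $h^TQ_0h\ge\lambda^2|h|^2/2$ on a subspace of codimension at most $8K$. Intersecting the two subspaces shows that $4K\le d$ and
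\[
\mu_{4K}(W)\ge\lambda^2/4 .
\]
In particular, the event is impossible if $4K>d$. If $4K\le d$, Theorem~\ref{thm:thin} applies. Except with probability $4\delta$ it gives $\mu_{4K}(W)=O(L^5d^2/K^2)$, with a constant independent of $C_1$. For $C_1$ large this is less than $\lambda^2/4$.
\end{proof}

\subsection{The cell lies inside the polytope}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
For $\omega\ne\bot$, let $X_\omega=\{h:|a_i^Th|\le\tau\sigma_{i,T}\text{ for all }i\}$. By Lemmas~\ref{lem:path}, \ref{lem:calm} and~\ref{lem:abort}, with probability at least $1-5\delta-\beta$ we have $\omega\ne\bot$ and
\begin{equation}\label{eq:cell}
y_T+3X_\omega\subseteq P,\qquad X_\omega\supseteq(\delta/nd)^3B .
\end{equation}
The second inclusion holds because $\|Q_T\|\le\tau^2+\lambda^2+nT(12\tau d/\delta)^2\le\tau^2(nd/\delta)^6$.

The probability that $\omega\ne\bot$ and $z\notin y_T+X_\omega$ is at most $\beta$. By Markov's inequality, except with probability $\sqrt\beta$, a transcript $\omega\ne\bot$ satisfies
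\[
\nu_\omega(y_T+X_\omega)\ge(1-\sqrt\beta)\,\nu_\omega(P).
\]
Suppose both this and \eqref{eq:cell} hold. The cell is supported in $y_T+4dB$, so Lemma~\ref{lem:dil} applies with $t=4d(nd/\delta)^3$ and $\kappa=\sqrt\beta$. It gives $\nu_\omega(P)\ge1-t\sqrt\beta\ge1-\delta$.
\end{proof}

\section{Spectral gap of the walk}\label{sec:gap}

In this section we analyze the Markov chain $\mathcal M_\alpha$ on $P$ that draws $\omega$ from $z$ by Algorithm~\ref{alg:loc} and then draws the next point from $\pi_\alpha(\,\cdot\mid\omega)$. The symbol $\bot$ is treated as a transcript like any other. The chain is reversible with respect to $\pi_\alpha$, and
\begin{equation}\label{eq:form}
\langle f,\mathcal M_\alpha f\rangle_{\pi_\alpha}=\E\,\big|\E[f(z)\mid\omega]\big|^2 .
\end{equation}

\begin{theorem}[Spectral gap]\label{thm:gap}
For $0<\alpha\le\tau^2$, the chain $\mathcal M_\alpha$ has spectral gap at least $\alpha d^{-3/4}/\operatorname{poly}(L)$.
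\end{theorem}

The proof compares nearby points in the local norm
\[
\|h\|_x=\max\{\rho_x(h),\ \sqrt\alpha\,\|h\|_{H(x)}\}.
\]
The boundary of $P$ has measure zero, and we disregard it in this section.

\subsection{Nearby points have similar transcripts}

\begin{lemma}[Overlap]\label{lem:overlap}
There is a $\Delta=\sqrt\alpha\,d^{-3/8}/\operatorname{poly}(L)\le1/2$ such that, whenever $\|z'-z\|_z\le\Delta$, the transcripts from $z$ and $z'$ are within total variation distance $1/2$.
\end{lemma}
\begin{proof}
Let $h=z'-z$. Suppose the run from $z$ has been calm so far, and let $Q$ be the precision matrix of its next observation. By Lemma~\ref{lem:calm} and $I\preceq2dH(z)$,
\begin{equation}\label{eq:leak}
\|h\|_Q^2\le\Big(\frac{2d\tau^2}{\lambda^2}+3\lambda^3\Big)\|h\|^2_{H(z)}+144\tau^2N\rho_z(h)^2\le\frac{d^{3/4}\operatorname{poly}(L)}{\alpha}\,\|h\|_z^2 .
\end{equation}
The last step uses $\alpha\le\tau^2$. Choose $\Delta$ so that this gives $\|h\|_Q\le1/(2T+4)$.

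Couple the two runs one observation at a time. While their observations agree, they compute the same matrices. Their next observations are then Gaussians with a common precision $Q$, and are at total variation distance at most $\|h\|_Q/2$. There are at most $T+2$ observations. So the coupling fails with probability at most $\beta+1/4\le1/2$.
\end{proof}

\subsection{Isoperimetry}

\begin{lemma}\label{lem:1d}
Let $p=e^{-\psi}$ be a log-concave probability density on $\R$ with distribution function $F$. Let $t$ be interior to its support and let $\eta>0$. If $\psi(t+\eta)+\psi(t-\eta)-2\psi(t)\ge1$, where the value $+\infty$ is allowed, then $\min\{F(t),1-F(t)\}\le3\eta\,p(t)$.
\end{lemma}
\begin{proof}
By unimodality and symmetry, we may assume that $p\le p(t)$ to the left of $t$. If $\psi(t-\eta)\ge\psi(t)+1/2$, convexity gives $p(t-s)\le p(t)e^{-s/(2\eta)}$ for $s\ge\eta$. Hence $F(t)\le(1+2e^{-1/2})\eta p(t)$.

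Otherwise convexity gives $p\le e^{1/2}p(t)$ on $[t,t+\eta]$, and the hypothesis gives $\psi(t+\eta)\ge\psi(t)+1/2$. The same tail estimate yields $1-F(t)\le(e^{1/2}+2e^{-1/2})\eta p(t)$.
\end{proof}

\begin{lemma}[Isoperimetry]\label{lem:iso}
Let $S_1,S_2,S_3$ be a measurable partition of $P$ and let $\Delta\le1/2$. If $\|y-x\|_x\ge\Delta$ for all $x\in S_1$ and $y\in S_2$, then $\pi_\alpha(S_3)\ge\frac\Delta{12}\pi_\alpha(S_1)\pi_\alpha(S_2)$.
\end{lemma}
\begin{proof}
We first compare nearby norms. If $\rho_x(h)\le1$, then $x\pm h\in P$. Hence $s_i(x+h)\le2s_i(x)$ and $|u_j^Th|\le2-u_j^Tx\le3\gamma_j(x)$. Consequently,
\begin{equation}\label{eq:stable}
H(x+h)\succeq\tfrac14H(x),\qquad\|\cdot\|_{x+h}\ge\tfrac12\|\cdot\|_x .
\end{equation}

By inner regularity we may take $S_1$ and $S_2$ to be compact subsets of the interior of $P$. By the localization lemma~\cite[Corollary 2.2]{KLS}, it then suffices to prove the inequality on every needle. That is, we may replace $\pi_\alpha$ by a probability density $p=e^{-\psi}$ on a segment $x(t)=x_0+th$, proportional to $\ell(t)^{d-1}\pi_\alpha(x(t))$ for a nonnegative affine function $\ell$.

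Let $t$ be interior to the support of $p$, and let $\eta=2/\|h\|_{x(t)}$. If $\rho_{x(t)}(\eta h)>1$, then one of the points $x(t\pm\eta)$ lies outside $P$, and the second difference in Lemma~\ref{lem:1d} is infinite. Otherwise $\alpha\|\eta h\|^2_{H(x(t))}=4$. By \eqref{eq:stable}, the second difference of $\alpha V$, and therefore that of $\psi$, is then at least $1$. In both cases Lemma~\ref{lem:1d} gives
\[
\iota(t):=\frac{p(t)}{F(t)(1-F(t))}\ge\frac16\|h\|_{x(t)} .
\]

Measure distances on the needle by integrating $\iota$. Applying \eqref{eq:stable} near a point of $S_1$ shows that $S_1$ and $S_2$ are at distance at least $\Delta/12$. We may assume that both meet the needle. Let $\phi=\min\{1,\frac{12}\Delta\operatorname{dist}(\cdot,S_1)\}$. Then $\phi=0$ on $S_1$, $\phi=1$ on $S_2$, and $|\phi'|\le\frac{12}\Delta\iota\,\mathbf 1_{S_3}$ almost everywhere. Therefore
\[
p(S_1)p(S_2)\le\iint_{t<t'}|\phi(t)-\phi(t')|\,p(t)p(t')\,dt\,dt'\le\int|\phi'|\,F(1-F)\,dt\le\frac{12}\Delta\,p(S_3).\qedhere
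\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $S\subseteq P$ have $\pi_\alpha(S)\le1/2$. Let $S_1\subseteq S$ and $S_2\subseteq P\setminus S$ consist of the points from which the chain crosses to the other side with probability less than $1/4$. Let $S_3$ be the rest of $P$. By reversibility, the stationary flow out of $S$ is at least $\pi_\alpha(S_3)/8$.

The transition laws from $x\in S_1$ and $y\in S_2$ are at total variation distance more than $1/2$. So $\|y-x\|_x>\Delta$ by Lemma~\ref{lem:overlap}. If $S_1$ or $S_2$ has less than half the measure of its side, then $\pi_\alpha(S_3)\ge\pi_\alpha(S)/2$. Otherwise Lemma~\ref{lem:iso} gives $\pi_\alpha(S_3)\ge\Delta\pi_\alpha(S)/96$. The conductance is thus $\Omega(\Delta)$, and Cheeger's inequality~\cite{LS} gives a spectral gap $\Omega(\Delta^2)$.
\end{proof}

\section{Quantum algorithms for sampling and volume}\label{sec:quantum}

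In this section we quantize the walk and prove Theorem~\ref{thm:main}. We take $\delta=(\eps/nd)^C$ for a large constant $C$.

\subsection{Reflecting about a distribution}

\begin{theorem}[Quantum reflection]\label{thm:refl}
For $1/\vartheta\le\alpha\le\tau^2$, a controlled reflection about $\ket{\pi_\alpha}$ can be implemented with error $\tO(d\sqrt\delta)$, using $\tO(\sqrt n\,d^{3/4}/\sqrt\alpha)$ row queries.
\end{theorem}
\begin{proof}
We first run Algorithm~\ref{alg:loc} coherently. The observations are Gaussian states controlled on the earlier registers, and need no queries. The picks of a round are a deterministic function of the input and the transcript so far. To compute them, split the rows into at most $N$ blocks of length at most $\lceil n/N\rceil$. Repeatedly use (Q1) to find the next pick in the current block. Each search makes a pick or finishes a block, so a round costs $\tO(\sqrt{nN})$ queries in the worst case.

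Reduce the failure probability, copy the picks into the transcript, and uncompute. Over the $T$ rounds this implements, with error $\delta$ and $\tO(\sqrt{nN})$ queries, the map
\[
\ket z\mapsto\ket z\int_{\omega\ne\bot}\sqrt{p(\omega\mid z)}\,\ket\omega\,d\omega+(\text{a part flagged as aborted}).
\]
Here $p(\omega\mid z)$ is the density of the transcript. One more search flags whether $z\in P$.

Now, controlled on $\omega$, apply to the first register the inverse of a unitary that prepares $\ket{\nu_\omega}$. This needs no queries. Let $\Gamma$ be the block of the resulting unitary in which $z\in P$, the run has not aborted, and the first register is reset.

Write $p(\omega)$ for the density of the transcript when $z\sim\pi_\alpha$. For $z\in P$ we have $\pi_\alpha(z)p(\omega\mid z)=p(\omega)\nu_\omega(z)/\nu_\omega(P)$. Ignoring the implementation error, it follows that
\[
\big(\Gamma(f\sqrt{\pi_\alpha})\big)(\omega)=\sqrt{p(\omega)\,\nu_\omega(P)}\ \E[f(z)\mid\omega]\qquad(\omega\ne\bot),
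\]
and $\Gamma$ vanishes on functions supported outside $P$.

Let $g=\tOm(\alpha d^{-3/4})$ be the bound from Theorem~\ref{thm:gap}, and let $\Pi$ project onto $\ket{\pi_\alpha}$. Since $\nu_\omega(P)\le1$, equation \eqref{eq:form} and Theorem~\ref{thm:loc} give
\[
\Gamma^\dagger\Gamma\preceq\Pi+(1-g)(I-\Pi),\qquad\|\Gamma\ket{\pi_\alpha}\|^2\ge1-8\delta .
\]
Our choice of $\delta$ ensures $8\delta\le g/2$. So $\Gamma^\dagger\Gamma$ has a simple eigenvalue that is at least $1-8\delta$, and the rest of its spectrum is at most $1-g$. The corresponding eigenvector $\ket\phi$ satisfies $1-|\langle\phi|\pi_\alpha\rangle|^2\le8\delta/g$.

By (Q2) we can reflect about $\ket\phi$ with $\tO(\sqrt{nN/g})=\tO(\sqrt n\,d^{3/4}/\sqrt\alpha)$ queries. The error bound follows from $g=\tOm(d^{-7/4})$.
\end{proof}

\subsection{Sampling}

Define the schedule by
\[
\alpha_0=\tau^2,\qquad\alpha_{k+1}=\alpha_k-\zeta_k,\qquad\zeta_k=\frac1{2L}\sqrt{\alpha_k/\vartheta},
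\]
and stop at the first index $\ell$ with $\alpha_\ell\le2/\vartheta$. For $k<\ell$ we have $L\zeta_k\le\alpha_k/2$, and therefore $\alpha_\ell\ge1/\vartheta$. An interval $[\alpha,2\alpha]$ with $\alpha\ge1/\vartheta$ contains $O(L\sqrt{\alpha\vartheta})$ of the $\alpha_k$. If $c_k$ is the cost of the reflection about $\ket{\pi_{\alpha_k}}$, Theorem~\ref{thm:refl} thus gives
\begin{equation}\label{eq:total}
\ell=\tO(\sqrt d),\qquad\sum_{k=0}^\ell c_k=\tO(\sqrt n\,d^{5/4}).
\end{equation}
Both algorithms below use $\tO(\sqrt d/\eps)$ reflections at most. For $C$ large, the errors of all subroutines and of the initial state therefore add up to less than $\eps/10$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
Apply Lemma~\ref{lem:round}. By Lemma~\ref{lem:path}, we can start from $\ket{\pi_{\alpha_0}}$ without queries. The bound on $(\ln Z)''$ gives
\[
\langle\pi_{\alpha_k}|\pi_{\alpha_{k+1}}\rangle=\frac{Z(\alpha_k-\zeta_k/2)}{\sqrt{Z(\alpha_k)Z(\alpha_{k+1})}}\ge\exp\Big(-\frac{\zeta_k^2}8\cdot\frac{2\vartheta}{\alpha_k}\Big)\ge\frac12 .
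\]
So (Q3) and \eqref{eq:total} let us prepare $\ket{\pi_{\alpha_\ell}}$ with $\tO(\sqrt n\,d^{5/4})$ queries.

Finally, attach a flag qubit that accepts $x$ with probability $\chi_\ell(x)=\min\{1,e^{\alpha_\ell V(x)-2}\}$, and measure the flag. Since $\alpha_\ell V\le2$ on $P$, acceptance leaves the uniform superposition over $P$. It occurs with probability at least $e^{-2}$, so $O(\log(1/\eps))$ attempts suffice.
\end{proof}

\subsection{Volume}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
We know $Z(\alpha_0)$ by Lemma~\ref{lem:path}, and $Z(0)$ is the volume of $P$ in the rounded coordinates. So it suffices to estimate $\ln(Z(0)/Z(\alpha_0))$ to within $\eps/2$. Write $\E_k$ for expectation under $\pi_{\alpha_k}$.

\emph{Centering.} In a first pass through the schedule we locate $\E_kV$ for each $k<\ell$. Let $\eta_k=1/(L\zeta_k)$. By Lemma~\ref{lem:path}, the standard deviation of $V$ is at most $\eta_k/2$. Using (Q4) with $\chi=\mathbf 1[V\le v]$ and measuring only the control qubit, we can estimate $\Pr[V\le v]$ to within $0.1$ while keeping the state. Binary search on a grid of spacing $\eta_k$ then finds $v_k$ with
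\[
\Pr[V\le v_k]\ge0.4,\qquad\Pr[V\le v_k-\eta_k]\le0.6 .
\]
This takes $\tO(1)$ reflections. By Chebyshev's inequality $|v_k-\E_kV|\le2\eta_k$, and hence $\zeta_k|v_k-\E_kV|\le1$.

\emph{Ratios as bounded means.} For $k<\ell$ let $\chi_k=\min\{1,e^{\zeta_k(V-v_k)-2}\}$ and $Y=\zeta_k(V-\E_kV)$. The bound on $(\ln Z)''$ gives $\E_ke^{LY}\le\exp(L^2\zeta_k^2\vartheta/\alpha_k)=e^{1/4}$. The truncation in $\chi_k$ is active only when $Y>1$, and
\[
\E_k\big[e^Y\mathbf 1[Y>1]\big]\le e^{1-L}\,\E_ke^{LY}=O(\delta).
\]
The untruncated mean is at least $e^{-3}$ by Jensen's inequality. Therefore
\[
\E_k\chi_k=(1-O(\delta))\,e^{-\zeta_kv_k-2}\,\frac{Z(\alpha_{k+1})}{Z(\alpha_k)}\ge\frac1{50}.
\]
For the last step, $\E_\ell\chi_\ell=e^{-2}Z(0)/Z(\alpha_\ell)\ge e^{-2}$. It thus suffices to estimate
\[
\Theta=\sum_{k=0}^\ell\ln\E_k\chi_k\in[-4(\ell+1),0]
\]
to within $\eps/4$.

\emph{Accumulating a phase.} Prepare a control qubit in the state $(\ket0+\ket1)/\sqrt2$ and pass through the schedule again. At step $k$, use (Q4) to apply the controlled phase $e^{it\ln\E_k\chi_k}$. The moves between consecutive states do not involve the control qubit. So that qubit ends in the state $(\ket0+e^{it\Theta}\ket1)/\sqrt2$. By \eqref{eq:total}, the pass costs $\tO((1+t)\sqrt n\,d^{5/4})$ queries.

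Let $t$ double from $1/(8\ell+8)$ up to $O(1/\eps)$, with $\tO(1)$ passes for each value. Iterative phase estimation~\cite{Kitaev} then determines $\Theta$ to within $\eps/4$.
\end{proof}

\subsection{Symmetric polytopes}

\begin{proof}[Proof of the last claim of Theorem~\ref{thm:main}]
If $P=-P$, then $|u_j^Tx|\le2$ on $P$, and so $H(x)\succeq I/2$. The proofs in Section~\ref{sec:loc} hold for any $\lambda\in[1,d]$. Take $\lambda=d^{1/3}$, so that $N=\tO(d^{2/3})$. The coefficient of $\|h\|^2_{H(z)}$ in \eqref{eq:leak} can now be replaced by $2(\tau^2+\lambda^2)$. The spectral gap becomes $\tOm(\alpha d^{-2/3})$, and a reflection costs $\tO(\sqrt n\,d^{2/3}/\sqrt\alpha)$ queries. The sum in \eqref{eq:total} becomes $\tO(\sqrt n\,d^{7/6})$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

The following bound uses the same block construction as the lower bound for spectral approximation in~\cite{AG}.

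\begin{theorem}\label{thm:lb}
Let $n\ge3d$ and $\eps=1/10$. Sampling and volume estimation both require $\Omega(\sqrt{nd})$ quantum row queries and $\Omega(n)$ classical row queries, even when $R/r=O(d^{3/2})$.
\end{theorem}
\begin{proof}
Take $d$ strings of $k=\lfloor n/d\rfloor-2$ bits each. Start with the $2d$ constraints of $[0,1]^d$. For each bit of the $j$-th string, add the constraint $x_j\le1$ if the bit is $0$, and $x_j\le1/(10d)$ if it is $1$. Pad with copies of a fixed constraint. A row query can be simulated with $O(1)$ bit queries.

Let $s$ be the number of nonzero strings. The volume is $(10d)^{-s}$, so a $(1\pm\eps)$-approximation determines $s$. For a sample within distance $\eps$ of uniform, the number of coordinates that are at most $1/(10d)$ equals $s$ with probability at least $0.8$.

The parity of $s$ is the composition of parity on $d$ bits with OR on $k$ bits. By the composition theorem~\cite{Reichardt}, it needs $\Omega(d\sqrt k)=\Omega(\sqrt{nd})$ quantum queries. Classically, even deciding whether $s=0$ needs $\Omega(dk)=\Omega(n)$ queries.
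\end{proof}

\appendix
\section{Rounding by cutting planes}\label{app:round}

We combine the method of inscribed ellipsoids~\cite{TKE}, using shallow cuts, with Grover search.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We maintain a known polytope $P'\supseteq P$, initially $[-R,R]^d$. Choose coordinates in which the maximum-volume ellipsoid in $P'$ is $B$. John's theorem~\cite{John} gives at most $d(d+3)/2$ unit vectors $u_j$ and weights $w_j>0$ such that $u_j^Tx\le1$ on $P'$, $\sum_jw_ju_j=0$, and $\sum_jw_ju_ju_j^T=I$.

Use (Q1) to search for a constraint of $P$ that is violated somewhere on $B/2$. If there is none, scale by $2$ and stop. Otherwise add the constraint to $P'$ and repeat. If $P=-P$, also add its mirror image, so that the ellipsoids stay centered at the origin.

We claim that every ellipsoid in $P'$ of volume at least $e^{-1/100}\vol(B)$ contains $B/2$. Write the ellipsoid as $o+DB$ with $D\succ0$, and let $\kappa=-\ln\det D\le1/100$. The numbers $f_j=1-u_j^To-|Du_j|$ are nonnegative, and
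\[
0\le\sum_jw_jf_j=d-\sum_jw_j|Du_j|\le d-\Tr D .
\]
Moreover,
\[
\kappa=(d-\Tr D)+\sum_k\big(\mu_k(D)-1-\ln\mu_k(D)\big),
\]
and all terms on the right are nonnegative. It follows that $\sum_jw_jf_j\le\kappa$ and $\|D-I\|_F\le2\sqrt\kappa$. From $o=\sum_jw_j(1-|Du_j|-f_j)u_j$ we get
\[
|o|\le\Big(\sum_jw_j(1-|Du_j|)^2\Big)^{1/2}+\kappa\le\|D-I\|_F+\kappa .
\]
So the ellipsoid contains $(1-4\sqrt\kappa-\kappa)B\supseteq B/2$, which proves the claim.

Each added constraint therefore reduces the maximum volume of an inscribed ellipsoid by a factor of at least $e^{1/100}$. In the original coordinates this volume starts at $R^d\vol(B)$ and never drops below $r^d\vol(B)$. Hence there are $O(1+d\log(R/r))$ iterations, each of which costs $\tO(\sqrt n)$ row queries.
\end{proof}

\end{document}
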